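# When Are Linear Moments Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential family under indirect supervision can be fit by maximum marginal likelihood or, much more cheaply, from linear moments. We determine when the cheaper estimator loses nothing. Factor the likelihood of each observation into primes, as an exponential polynomial in the parameters. Linear moments are efficient exactly when the expected exponent of every factor is affine in the sufficient statistics. This criterion covers every finite model and every finite linear supervision distribution. On a connected graphical model, a locally private mechanism meets it exactly when its probabilities are sums of clique functions. A partially labeled chain meets it exactly when the labeled positions are contiguous. We also bound the loss under per-value randomized response at privacy level $\alpha\le1$. In the worst case, the variance grows by a factor of order $1+\alpha^2L$ on a chain of length $L$, and by a factor exponential in the number of labels on a triangle.

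## 1 Introduction

Suppose we wish to fit a graphical model whose output is seen only through a known channel, such as a privacy mechanism or a partial annotation. Maximum marginal likelihood is statistically efficient, but it can be hard to compute. Raghunathan, Frostig, Duchi and Liang (2016) proposed an alternative: estimate the sufficient statistics without bias by inverting the channel, and then proceed as in supervised learning. They derived the asymptotic variances of both estimators and compared them numerically on a model with four outcomes.

That comparison does not say which problems have a gap between the two variances, or how large the gap can be. These questions matter because the supervision is often ours to design. If some designs make linear moments fully efficient, we would like to know all of them.

In this paper, we give a necessary and sufficient condition in terms of the prime factors of the likelihood (Section 3). For graphical models, the primes are the independent pieces of the posterior, so the condition can be read off the graph. We apply it to local privacy (Section 4) and to lightweight annotations (Section 5). Of the three privacy mechanisms of Raghunathan et al., only coordinate release makes linear moments efficient on a connected model that is not a single clique.

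In Section 6, we use a geometric argument to measure the loss. It shows that the privacy result is stable, and that closing one cycle can turn a polynomial loss into an exponential one.

## 2 Setup

**Notation.** We write $v^{\otimes2}=vv^\top$, $y[c]$ for the components of $y$ indexed by $c$, and $e_y$ for the point mass at $y$. The Euclidean norm is $|\cdot|$.

**Model.** The input $x$, output $y$ and observation $o$ range over finite sets, and each value has positive probability. The output follows a well-specified exponential family
$$p_\theta(y\mid x)=\exp\{\theta^\top\phi(x,y)-A(\theta;x)\},\qquad \phi(x,y)\in\mathbb R^d .$$
We observe $x$ and $o\sim S(\cdot\mid y)$, where $S$ is known. We assume throughout that the supervision is *linear*: there is an *observation function* $\beta$ with
$$\mathbb E[\beta(x,o)\mid x,y]=\phi(x,y).\tag{1}$$
A function of $(x,y)$ is *affine* if it has the form $a^\top\phi(x,y)+b(x)$.

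**The two estimators.** Let $\mu(x)=\mathbb E_\theta[\phi\mid x]$. The moment estimator matches the sample averages of $\beta(x,o)$ and $\mu(x)$. The marginal likelihood has score
$$g(x,o)=\mathbb E_\theta[\phi\mid x,o]-\mu(x).$$
With $\mathcal I=\mathbb E[(\phi-\mu)^{\otimes2}]$ and $F=\mathbb E[g^{\otimes2}]$, the asymptotic variances are
$$\Sigma_{\rm marg}=F^{-1},\qquad \Sigma_{\rm mom}(\beta)=\mathcal I^{-1}\,\mathbb E[(\beta-\mu)^{\otimes2}]\,\mathcal I^{-1}.\tag{2}$$
If the features are redundant, we read (2) after projecting $\phi$, $\beta$ and $\theta$ orthogonally onto the span of the differences $\phi(x,y)-\phi(x,y')$. This changes $\phi$ only by a function of $x$.

**Efficiency.** Equation (1) may have many solutions. We say that linear moments are *efficient at $\theta$* if some solution has $\Sigma_{\rm mom}(\beta)=\Sigma_{\rm marg}$, and *efficient* if this holds at every $\theta$. The solution may depend on $\theta$, as it would if tuned on a pilot sample. Our negative results therefore hold for every way of choosing $\beta$.

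We start from the equality case of the Cramér–Rao bound.

**Lemma 1.** *Linear moments are efficient at $\theta$ if and only if each coordinate of $\mathbb E[g\mid x,y]$ is affine. In that case $\mathbb E[g\mid x,y]=F\mathcal I^{-1}(\phi-\mu)$.*

*Proof.* Fix $\beta$. Differentiating $\mathbb E_\theta[\beta\mid x]=\mu(x)$ gives $\mathbb E[(\beta-\mu)g^\top]=\mathcal I$. Hence $F$ is invertible and
$$\Sigma_{\rm mom}(\beta)-\Sigma_{\rm marg}=\mathbb E\big[(\mathcal I^{-1}(\beta-\mu)-F^{-1}g)^{\otimes2}\big].$$
So efficiency means that $\beta=\mu+\mathcal IF^{-1}g$ satisfies (1), which is the stated identity. Conversely, if $\mathbb E[g\mid x,y]$ is affine, it equals $M(\phi-\mu)$ for some matrix $M$, because $\mathbb E[g\mid x]=0$. Then $F=\mathbb E[g(\phi-\mu)^\top]=M\mathcal I$, and the identity holds. ∎

## 3 Efficiency and prime factors

Let $\Gamma\subset\mathbb R^d$ be a finitely generated additive group containing every $\phi(x,y)$, so that $\Gamma\cong\mathbb Z^D$ for some $D$. The real linear combinations of the functions $\theta\mapsto e^{\theta^\top\gamma}$, $\gamma\in\Gamma$, form a ring isomorphic to the Laurent polynomials in $D$ variables. This ring has unique factorization, and its units are the nonzero multiples of single exponentials. For integer features we take $\Gamma=\mathbb Z^d$, with variables $z_j=e^{\theta[j]}$.

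Fix one representative $r$ of each prime, and factor the unnormalized likelihood:
$$Z_{x,o}(\theta)\overset{\rm def}{=}\sum_yS(o\mid y)\,e^{\theta^\top\phi(x,y)}=\kappa(x,o)\;e^{\theta^\top m_0(x,o)}\prod_r r(\theta)^{m_r(x,o)}.\tag{3}$$
Here $\kappa(x,o)$ is a constant, $m_0(x,o)\in\Gamma$, and the multiplicities $m_r(x,o)$ are nonnegative integers.

**Theorem 1 (prime factor criterion).** *The following are equivalent.*

- *(a) Linear moments are efficient.*
- *(b) They are efficient on a set of parameters of positive Lebesgue measure.*
- *(c) For every prime $r$, the function $\mathbb E[m_r(x,o)\mid x,y]$ is affine, and so is each coordinate of $\mathbb E[m_0(x,o)\mid x,y]$.*

Condition (c) is a finite list of linear identities that do not involve $\theta$. When one of them fails, every observation function loses efficiency at almost every parameter.

As an example, let $\phi(y)=y\in\{0,1\}^2$. Classical randomized response reports $y$ with probability $\epsilon\in(0,1)$ and a uniform draw otherwise, so
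$$Z_o=\tfrac{1-\epsilon}4(1+z_1)(1+z_2)+\epsilon z_1^{o[1]}z_2^{o[2]}.$$
These are four distinct primes. Their expected multiplicities are the functions $S(o\mid\cdot)$, which are not affine. This accounts for the gap plotted by Raghunathan et al. If we instead flip the two bits independently, with probabilities in $(0,\frac12)$, each $Z_o$ splits into linear factors and (c) holds.

Now keep the independent flips but tie the parameters, so that $\phi(y)=y[1]+y[2]$. If the flip rates are equal, the bits share their primes, the multiplicities count the reported ones and zeros, and (c) still holds. If the rates differ, each expected multiplicity depends on one bit alone, and (c) fails.

*Proof of Theorem 1.* The primes in (3) divide positive functions, so they have no real zeros. Since $g=\nabla\log Z_{x,o}-\mu(x)$,
$$\mathbb E[g\mid x,y]=\mathbb E[m_0\mid x,y]+\sum_r\mathbb E[m_r\mid x,y]\,\frac{\nabla r}{r}-\mu(x).\tag{4}$$
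By Lemma 1, (c) implies (a). Clearly (a) implies (b).

Assume (b). Let $k(x,y)$ be orthogonal to all affine functions, and put
$$a_r=\sum_{x,y}k(x,y)\,\mathbb E[m_r\mid x,y],$$
with $a_0\in\mathbb R^d$ defined in the same way. It suffices to show that all of these vanish. By Lemma 1 and (4), $a_0+\sum_ra_r\nabla r/r=0$ on a set of positive measure, and hence everywhere by analyticity. Multiplying by the product of the primes that occur gives an identity in the ring. If $a_r\ne0$, this identity shows that $r$ divides $\partial_jr\prod_{r'\ne r}r'$. So $r$ divides $\partial_jr$, for every $j$.

Write $\partial_jr=h_jr$. Every exponent of $\partial_jr$ is an exponent of $r$, while Newton polytopes in $\mathbb R^D$ add under multiplication. Thus $h_j$ is a constant, and every exponent $\gamma$ of $r$ has $\gamma[j]=h_j$. As this holds for all $j$, the prime $r$ has a single exponent and is a unit, a contradiction. Hence every $a_r$ is zero, and then $a_0=0$. ∎

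### 3.1 Graphical models

From here on there is no input, except in Section 3.2. Let $y\in[K]^L$ with $K\ge2$, and fix a family of cliques covering $[L]$. The features are the indicators $\mathbb I[y[c]=a]$, one for each clique $c$ and value $a$. The affine functions are then the *clique sums* $\sum_ch_c(y[c])$. Two variables are adjacent if they share a clique, and connectivity refers to this graph.

We recognize clique sums by *contrasts*. To form a contrast on $N\subseteq[L]$, choose two values for each variable in $N$ and one for every other variable. Then take the alternating sum of the point masses at the $2^{|N|}$ resulting corners. If $N$ lies in no clique, the contrast annihilates all clique sums.

Conversely, a function annihilated by all contrasts on the minimal such sets $N$ is a clique sum. To see this, expand it in the basis $\prod_{j\in J}\mathbb I[y[j]=a_j]$ with all $a_j\ne1$. Each coefficient is given by a contrast on $J$, which is a signed sum of contrasts on any chosen $N\subseteq J$.

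We next identify the primes. An observation $o$ *reveals* the set $R(o)$ of variables that are constant on $\{y:S(o\mid y)>0\}$. Call their values $\bar y$. Partition the other variables into blocks $B$ so that no clique meets two blocks and
$$S(o\mid y)\propto\mathbb I[y[R(o)]=\bar y]\prod_Bf_B(y[B]),$$
where each $f_B$ is nonnegative and sums to one. Refine the partition until no block can be split further. The set $\partial B$ of neighbors of $B$ outside $B$ is revealed. We call each triple $(B,f_B,\bar y[\partial B])$ a *piece* of $o$.

**Theorem 2 (graphical models).** *Linear moments are efficient if and only if the following functions of $y$ are clique sums:*

- *(i) $\mathbb P[\pi\text{ is a piece of }o\mid y]$, for every piece $\pi$;*
- *(ii) $\mathbb I[y[c]=a]\;\mathbb P[c\subseteq R(o)\mid y]$, for every clique $c$ and value $a$.*

*Proof.* Let $z_{c,a}$ be the ring variable of the feature $(c,a)$. Then
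$$Z_o\propto\prod_{c\subseteq R(o)}z_{c,\bar y[c]}\prod_Br_B,\qquad r_B=\sum_{y[B]}f_B(y[B])\prod_{c\cap B\ne\emptyset}z_{c,y[c]},$$
where $y[\partial B]$ is fixed at $\bar y[\partial B]$.

We claim that $r_B$ is an irreducible polynomial. It is homogeneous of degree one in the variables of each clique that meets $B$. In a nontrivial factorization $r_B=r'r''$, each such clique therefore belongs to exactly one factor. Every product of a monomial of $r'$ with a monomial of $r''$ then occurs in $r_B$.

Suppose some $j\in B$ lay in cliques of both factors. Any one monomial of $r'$ would fix $y[j]$ in all monomials of $r''$, so $j$ would be revealed, which it is not. The factors thus split $B$ into two nonempty parts, no clique meets both parts, and $f_B$ factors over them. This contradicts the choice of blocks and proves the claim.

Since $r_B$ has at least two monomials, it is prime in the Laurent ring, and two such primes differ by a unit only if they are proportional. Moreover, $r_B$ determines its piece up to this scaling: its monomials list configurations of $B\cup\partial B$, and $B$ is the set of variables that vary among them. So (i) and (ii) are exactly the functions in Theorem 1(c). ∎

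### 3.2 Adding an input

Call $S$ an *erasure* if each observation either determines $y$ or has a probability that does not depend on $y$. An input with just two values can rule out every other kind of supervision.

**Corollary 1.** *Let the cliques be connected, let $x\in\{1,\sqrt2\}$, and let $\phi(x,y)=x\,\phi(y)$. Linear moments are efficient if and only if $S$ is an erasure. Under an erasure, they are efficient for every model.*

*Proof.* Under an erasure, $\mathbb E[g\mid x,y]$ is a constant multiple of $\phi-\mu$, and Lemma 1 applies.

For the converse, take $\Gamma=\mathbb Z^d\oplus\sqrt2\,\mathbb Z^d$. The two inputs use disjoint ring variables, so they share no primes. Consider the prime of a piece $\pi$ at $x=1$. Its expected multiplicity has the form $x\,a^\top\phi(y)+b(x)$ and vanishes at $x=\sqrt2$, so $a^\top\phi(y)$ is constant. Hence $\mathbb P[\pi\text{ is a piece of }o\mid y]$ is a positive constant. This forces $\partial B=\emptyset$, so $B=[L]$, and then $f_B$ is constant. Observations with no pieces determine $y$. ∎

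## 4 Efficiency under local privacy

A mechanism is *$\alpha$-private* if $S(o\mid y)\le e^\alpha S(o\mid y')$ for all $o,y,y'$. Such a mechanism reveals no variable, which leaves a connected model nowhere to split.

**Corollary 2.** *Let the cliques be connected, and let $S$ be $\alpha$-private for some $\alpha<\infty$. Linear moments are efficient if and only if $S(o\mid\cdot)$ is a clique sum for every $o$.*

*Proof.* Each observation has a single piece, with $B=[L]$ and $f_B\propto S(o\mid\cdot)$. The function in Theorem 2(i) is a positive multiple of $f_B$, and the functions in (ii) vanish. ∎

This settles the three mechanisms of Raghunathan et al. whenever the model is connected and no clique equals $[L]$.

- **Coordinate release** reports one randomly chosen feature, possibly flipped. Its probabilities are affine, so linear moments are efficient with the observation function from Lemma 1.
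- **Classical randomized response** and **per-value randomized response**, which flips all features independently, both have full column rank. The functions $S(o\mid\cdot)$ span all functions of $y$ and cannot all be clique sums. Linear moments are inefficient at almost every $\theta$.

When Corollary 2 gives efficiency, the probability of each observation is affine in $\mu$. The marginal log-likelihood is then concave in the mean parameters. So among these private problems, linear moments are free of statistical cost only where the likelihood is already concave after reparametrization.

## 5 Efficiency with lightweight annotations

Annotations can reveal variables exactly, and revealed variables cut the graph into blocks. What matters is the boundary of each block.

**Corollary 3.**

- *(a) Suppose the annotator reports $(R,y[R])$, where $R$ is independent of $y$ and contains each clique with positive probability. Linear moments are efficient if and only if, for every possible $R$ and every connected component $B$ of its complement, $\partial B$ lies in a clique.*
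- *(b) Suppose the variables in a fixed set $V$ pass through independent invertible noise matrices with positive entries, and the rest are reported exactly. Linear moments are efficient if and only if $B\cup\partial B$ lies in a clique for every connected component $B$ of $V$.*

On a chain, part (a) says that the labeled positions must always be contiguous. Asking for the tags in one region makes linear moments efficient, while leaving a hole in the region does not. Part (b) says that on a chain with $L\ge3$, only the two end tags may be noisy.

*Proof.* In both cases the blocks are the stated components, and the functions in Theorem 2(ii) are multiples of features.

In (a), each function in Theorem 2(i) is a positive multiple of $\mathbb I[y[\partial B]=\bar y[\partial B]]$. This is a clique sum if $\partial B$ lies in a clique. Otherwise a contrast on $\partial B$ shows that it is not.

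In (b), the functions for a block $B$ are $\mathbb I[y[\partial B]=\bar y[\partial B]]\prod_{j\in B}S_j(o[j]\mid y[j])$, where $S_j$ is the noise matrix. By invertibility they span all functions of $y[B\cup\partial B]$. The same contrast argument finishes the proof. ∎

**Counts.** Count annotations fail the criterion even when all cliques are singletons. Suppose the annotator sometimes labels everything, which makes the problem linear, and otherwise counts one tag in a random window of length at least two. A count of one produces a piece whose block is the window. Its probability is proportional to the indicator that the tag occurs exactly once there, and this is not a sum of functions of single variables.

## 6 The geometry of the loss

We now ask how much is lost when the criterion fails. Define the *loss* at $\theta$, and its worst case, by
$$\rho(\theta)=\inf_\beta\lambda_{\max}\big(\Sigma_{\rm marg}^{-1}\Sigma_{\rm mom}(\beta)\big),\qquad\rho^*=\sup_\theta\rho(\theta).$$
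Thus $\rho(\theta)\ge1$ is the factor by which the best linear moments inflate the variance in the worst direction.

For a distribution $p$ and a signed measure $v$ on outputs, write
$$\Phi v=\sum_yv(y)\phi(y),\qquad (Sv)(o)=\sum_yS(o\mid y)v(y),\qquad\|v\|_p^2=\sum_o\frac{(Sv)(o)^2}{(Sp)(o)}.$$
We call $(p,w)$ a *tangent pair* if it is a limit of pairs $(p_\theta,\partial_up_\theta)$, where $\partial_u$ is the derivative in a direction $u$.

**Lemma 2.** *Let $S$ be private and let $(p,w)$ be a tangent pair. If $v$ has total mass zero and $\Phi v=\Phi w$, then $\|w\|_p^2\le\rho^*\|v\|_p^2$.*

The likelihood only has to detect the perturbation $w$ that the model allows. An observation function must respond equally to every perturbation with the same moments, including those that are hardest to see through $S$.

*Proof.* First let $p=p_\theta$ and $w=\partial_up_\theta$, so that $\Phi w=\mathcal Iu$ and $\|w\|_p^2=u^\top Fu$. By (1), $\sum_o(Sv)(o)\,\mathcal I^{-1}(\beta(o)-\mu)=u$. Multiply by $u^\top F$ and apply Cauchy–Schwarz:
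$$(u^\top Fu)^2\le\|v\|_p^2\;u^\top F\,\Sigma_{\rm mom}(\beta)\,Fu.$$
Taking the infimum over $\beta$ gives $\|w\|_p^2\le\rho(\theta)\|v\|_p^2$. For a limit of pairs $(p_n,w_n)$, apply this to $w_n+(v-w)$. Privacy makes the norm jointly continuous in the measure and in $p$. ∎

Our first use of the lemma shows that Corollary 2 is stable: nearly efficient mechanisms are nearly clique sums.

**Proposition 1 (stability).** *Let the cliques be connected, let $S$ be $\alpha$-private, and suppose $\rho^*\le1/(1-\eta)$ with $0\le\eta<1$. If $k$ is a contrast on a minimal set $N$ that lies in no clique, then*
$$\sum_o|(Sk)(o)|\le2^{|N|}(e^\alpha-1)\sqrt\eta .$$

See Appendix A.1 for the proof. It also applies to infinite observation spaces, with integrals in place of sums. Taking $\eta=0$ shows that continuous noise does not escape the condition of Corollary 2.

**Strong signals.** For a fixed private problem without inputs, the loss stays bounded as $\theta$ grows. Stewart (1989) and Todd (1990) proved that if $M$ has full row rank, then $DM^\top(MDM^\top)^{-1}$ is bounded over all positive diagonal matrices $D$. Let $M$ have columns $(1,\phi(y))$, with redundant rows removed, and let $D=\operatorname{diag}(p_\theta)$. Since $w=\partial_up_\theta$ lies in the range of $DM^\top$, we get $|w|\le C|\mathcal Iu|$ uniformly in $\theta$. For any fixed $\beta$, it follows that $u^\top Fu\le C'|\mathcal Iu|^2\le C''u^\top\Sigma_{\rm mom}(\beta)^{-1}u$. Hence $\rho^*<\infty$.

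**Per-value randomized response.** The size of this bound depends sharply on the graph. With $s$ cliques, the per-value mechanism flips each feature independently with probability $1/(1+e^{\alpha/(2s)})$. Its standard observation function $\beta_{\rm pv}$ debiases each coordinate separately.

**Theorem 3 (size of the loss).** *Consider per-value randomized response with $0<\alpha\le1$, and let the cliques be the edges of a graph. There is a universal constant $c_0>0$ such that:*

- *(a) on any tree, $\Sigma_{\rm mom}(\beta_{\rm pv})\preceq7(1+\alpha^2K^2L)\,\Sigma_{\rm marg}$ at every $\theta$;*
- *(b) on a chain with $L\ge3$, $\rho^*\ge c_0(1+\alpha^2L)$;*
- *(c) on a triangle with $K\ge6$, $\rho^*\ge c_0\,\alpha^2\,4^{K/3}$.*

For a fixed number of labels, the worst-case loss on a chain is therefore $\Theta(1+\alpha^2L)$, and no observation function improves on the order achieved by $\beta_{\rm pv}$. The loss comes from long-range correlations, which carry information about the edge parameters that linear moments cannot use. Parts (a) and (c) show that adding the missing edge to a three-node chain takes the loss from at most quadratic in $K$ to at least exponential. The proof is in Appendix A.2.

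## 7 Related work and discussion

The estimator, the mechanisms, and the variance formulas without inputs are due to Raghunathan et al. (2016). The closest later comparison is by Song et al. (2020), who bound the relative efficiency of a convex moment estimator and the likelihood estimator in binary logistic regression with noisy labels. Balanov et al. (2026) show that the generalized method of moments is nearly efficient in Gaussian latent-variable models at low signal-to-noise ratio. Those results treat particular models or limits. Theorem 1 is exact for all finite linear problems, and Theorem 3 tracks the size of the model.

Lemma 1 is classical in spirit. It parallels the condition of Kruskal (1968) for least squares to be optimal. For a fixed $\beta$ and no inputs, attaining the Cramér–Rao bound everywhere forces the observations to follow an exponential family (see Wijsman, 1973). That fact does not identify the channels, and it does not cover observation functions that depend on $\theta$. Lemma 2 is a version of the usual semiparametric information bound (van der Vaart, 1998, Chapter 25).

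Factorization of exponential polynomials goes back to Ritt (1927), and the independence of logarithmic derivatives of primes is a standard argument in differential algebra (Rosenlicht, 1972). The graph condition in Corollary 3(a) is the *collapsibility* condition of Asmussen and Edwards (1983), under which fitting a log-linear model commutes with marginalization. Theorem 2 can be read as extending that condition from marginalization to arbitrary finite channels. The triangle construction is inspired by De Loera and Onn (2006), who showed that three-way tables with fixed two-way margins can encode arbitrary linear programs.

Our results concern observation functions that satisfy (1). They do not cover the regression estimator that Raghunathan et al. use when only counts are available, which relies on the model to pool across inputs. We also have not determined the exact dependence on $K$ in Theorem 3, and our bound for the triangle uses parameters that tend to infinity. Finding which graphs have polynomial worst-case loss is a natural next step.

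## A Details of the loss bounds

Both proofs use the following source of tangent pairs. Let $\Omega$ be a nonempty set of outputs defined by constraints on individual cliques. Sending the parameters of the forbidden clique values to $-\infty$ restricts the model to $\Omega$, so the distributions and derivatives of the restricted model form tangent pairs.

If the vectors $\phi(y)$, $y\in\Omega$, are affinely independent, the restricted model contains every positive distribution on $\Omega$. In that case, any distribution on $\Omega$ forms a tangent pair with any signed measure on $\Omega$ of mass zero.

### A.1 Stability of the privacy criterion

*Proof of Proposition 1.* The contrast $k$ has mass zero and $\Phi k=0$. For any tangent pair $(p,w)$, Lemma 2 gives $\|w+tk\|_p^2\ge(1-\eta)\|w\|_p^2$ for all real $t$. Therefore
$$|\langle w,k\rangle_p|\le\sqrt\eta\,\|w\|_p\|k\|_p.\tag{5}$$

Suppose $y$ and $y^0$ differ on a connected set of variables. An output that agrees with one of them on each clique must make the same choice throughout that set. So $\{y,y^0\}$ is defined by clique constraints, and $(e_{y^0},e_y-e_{y^0})$ is a tangent pair.

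We now choose $y^0$ so that every corner of $k$ either equals $y^0$ or differs from it on a connected set. If $|N|\ge3$, minimality makes all pairs in $N$ adjacent, and any corner will do. If $N=\{i,j\}$, then $i$ and $j$ are not adjacent. Take a corner and change it at every interior vertex of a shortest path from $i$ to $j$.

Let $p=e_{y^0}$. Privacy gives $\|e_y-e_{y^0}\|_p\le e^\alpha-1$. Writing $k=\sum_yk(y)(e_y-e_{y^0})$ and applying (5) to each term,
$$\|k\|_p^2\le2^{|N|}(e^\alpha-1)\sqrt\eta\,\|k\|_p.$$
Finally, $\sum_o|(Sk)(o)|\le\|k\|_p$ by Cauchy–Schwarz. ∎

### A.2 Loss under per-value randomized response

*Proof of Theorem 3.* Put $\lambda=\alpha/(2s)$ and $\chi=e^\lambda+e^{-\lambda}-2$, so that
$$\alpha^2/4\le s^2\chi\le\alpha^2/3.$$
Let $S_0$ be the output law of the mechanism on the zero vector. Then $S(o\mid y)/S_0(o)=\prod_{j:\phi(y)[j]=1}\xi_j$. Under $S_0$, the factors $\xi_j\in\{e^{\pm\lambda}\}$ are independent, with mean $1$ and variance $\chi$. Hence
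$$Q(v)\overset{\rm def}{=}\sum_o\frac{(Sv)(o)^2}{S_0(o)}=\sum_{y,y'}v(y)v(y')(1+\chi)^{\phi(y)^\top\phi(y')}=\sum_{T\subseteq[d]}\chi^{|T|}\,\hat v(T)^2,\tag{6}$$
where $\hat v(T)=\sum_yv(y)\prod_{j\in T}\phi(y)[j]$.

Each $\phi(y)$ has $s$ ones, so $e^{-\alpha/2}Q(v)\le\|v\|_p^2\le e^{\alpha/2}Q(v)$ for every $p$. For $w$ and $v\ne0$ as in Lemma 2, we obtain
$$\rho^*\ge e^{-1}\,Q(w)/Q(v).\tag{7}$$
Also, $0\le(1+\chi)^m-1-m\chi\le s^2\chi^2$ for integers $0\le m\le s$. So when $v$ has mass zero,
$$Q(v)\le\chi|\Phi v|^2+s^2\chi^2\|v\|_1^2.\tag{8}$$

**(a) Trees.** Let $w=\partial_up_\theta$ and $\dot\mu=\Phi w=\mathcal Iu$. In terms of its edge and node marginals,
$$p_\theta(y)=\prod_c\mu_c(y[c])\Big/\prod_j\mu_j(y[j])^{\deg j-1}.$$
Differentiating the logarithm and taking expected absolute values gives
$$\|w\|_1\le\sum_c\|\dot\mu_c\|_1+\sum_j(\deg j-1)\|\dot\mu_j\|_1\le3\|\dot\mu\|_1\le3\sqrt d\,|\dot\mu|.$$
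Here we used $\|\dot\mu_j\|_1\le\|\dot\mu_c\|_1$ for $j\in c$. By (8),
$$u^\top Fu\le e^{1/2}\chi|\dot\mu|^2(1+3\alpha^2d).$$
On the other hand, $\operatorname{Cov}[\beta_{\rm pv}]=\mathcal I+\chi^{-1}I\preceq(s+\chi^{-1})I$, so
$$u^\top\Sigma_{\rm mom}(\beta_{\rm pv})^{-1}u\ge\frac{\chi|\dot\mu|^2}{1+s\chi}\ge\tfrac34\chi|\dot\mu|^2.$$
Since $d\le K^2L$ and $4e^{1/2}<7$, the claim follows.

**(b) Chains.** Here $s=L-1\ge2$. Let $p_t$ be the Markov chain on the labels $\{1,2\}$ that starts uniformly and switches with probability $t$ at each step. It lies in the model restricted to $\{1,2\}^L$. Let $w$ be $\partial_tp_t$ at $t=1/(4L)$, and let $v$ be $\partial_tp_t$ at $t=1/2$.

The edge marginals are affine in $t$, so $\Phi v=\Phi w$ and $|\Phi v|^2=s$. Moreover, $\|v\|_1^2$ is at most the Fisher information for $t$ at $1/2$, which is $4s$. By (8), $Q(v)\le\frac73\chi s$.

For edges $i<j$, let $T$ consist of the two features stating that these edges take the value $(1,1)$. With $m=j-i-1$, both features are active with probability $\frac14(1-t)^2(1+(1-2t)^m)$. Differentiating at $t=1/(4L)$,
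$$|\hat w(T)|\ge\frac{m+2}2(1-2t)^{m+1}\ge\frac{j-i}4.$$
Since $\sum_{i<j}(j-i)^2=s^2(s^2-1)/12\ge s^4/16$, equation (6) gives $Q(w)\ge\chi^2s^4/256$. By (7), $\rho^*$ is at least a constant times $\chi s^3\ge\alpha^2s/4$. Together with $\rho^*\ge1$, this proves the claim.

**(c) The triangle.** Let $n=\lfloor K/3\rfloor-1\ge1$, and write $y=(a,b,\tau)$. We use the following labels, at most $K$ for each variable.

- The first variable $a$ lies in $\mathbb Z_3$.
- The second is an item $b=(\ell,i)$, with level $0\le\ell\le n$ and color $i\in\mathbb Z_3$.
- The third is a triple of items, one of each color. The triple $\tau_0$ consists of the items at level $0$. For $1\le\ell\le n$, the triple $\tau_{\ell,i}$ consists of $(\ell,i)$ and the two items of the other colors at level $\ell-1$.

Let $\Omega$ be the set of outputs with $b\in\tau$ and $a\in\{i,i+1\}$, where $i$ is the color of $b$. These are constraints on two edges. Put $\sigma(a,b)=1$ if $a=i$, $\sigma(a,b)=-1$ if $a=i+1$, and $\sigma(a,b)=0$ otherwise.

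Consider a signed measure on $\Omega$. The six outputs with a given $\tau$ form a cycle in which neighbors alternately share $a$ or $b$. So the $(a,\tau)$ and $(b,\tau)$ marginals vanish exactly when the measure has the form $\sigma(a,b)\,t(\tau)$ on $\Omega$. Its $(a,b)$ marginal is then
$$\sigma(a,b)\sum_{\tau\ni b}t(\tau).\tag{9}$$
The item $(\ell,i)$ lies in one triple of level $\ell$, in two triples of level $\ell+1$ if $\ell<n$, and in no others. If (9) also vanishes, downward induction on $\ell$ gives $t=0$. The feature vectors are therefore linearly independent on $\Omega$, and every signed measure of mass zero on $\Omega$ belongs to a tangent pair.

Define $w$ by $t(\tau_0)=1$ and $t(\tau_{\ell,i})=(-1/2)^\ell$. Then (9) vanishes below level $n$ and equals $(-1/2)^n\sigma(a,b)$ at level $n$. This is a table with six nonzero entries and zero row and column sums. Let $v$ be this table times $\mathbb I[\tau=\tau_0]$. Then $v$ has mass zero, and
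$$\Phi v=\Phi w,\qquad|\Phi v|^2=6\cdot4^{-n},\qquad\|v\|_1=6\cdot2^{-n}.$$
By (8), $Q(v)\le18\chi\,4^{-n}$.

Features on two different edges determine an output, and $w$ has an entry equal to $1$. By (6), $Q(w)\ge\chi^2$. Since $\chi\ge\alpha^2/36$, inequality (7) gives $\rho^*\ge\alpha^24^n/(648e)$, which proves the claim. ∎
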